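# The approximability threshold of minimum-cost Netflow deployment for Kiefer's criteria with 0 < p < 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the choice of the interfaces on which a monitoring tool such as Netflow is activated. The quality of a set $S$ of interfaces is $\varphi_p(S)=\operatorname{trace}(M_0+\sum_{i\in S}M_i)^p$, where the $M_i$ are positive semidefinite. Bouhtou, Gaubert and Sagnol proved that this criterion is submodular, and deduced a $(1-1/e)$-approximation under a budget constraint. If the budget is multiplied by $t$, submodularity guarantees a fraction $1-e^{-t}$ of the original optimum, so some loss always remains. We show that, for every fixed rational $p\in(0,1)$, the loss disappears at a finite budget. Let $N_t$ be a Poisson variable of mean $t$, and define $t_p$ by $\mathbb E N_{t_p}^p=1$. For every fixed $t>t_p$, a randomized polynomial-time algorithm reaches a prescribed quality, up to an exponentially small numerical tolerance, at no more than $t$ times the minimum cost. Every factor below $t_p$ is NP-hard. More generally, for each fixed budget factor $t>1$, the threshold for the attainable fraction of the quality is $\min(1,\mathbb E N_t^p)$. The algorithm allows arbitrary costs, arbitrary ranks, arbitrary prior information $M_0$, and any fixed number of routing scenarios.

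**Keywords:** Netflow deployment, Experimental design, Submodular cover, Geodesic convexity.

## 1. INTRODUCTION

### 1.1 Background

Link counts do not determine the traffic on the Origin-Destination (OD) pairs of a backbone network. A provider can complete them by activating Netflow on some interfaces, but each activation has a cost. Bouhtou, Gaubert and Sagnol [4] cast this choice as a problem of experimental design, in which the information matrix is evaluated by Kiefer's criterion $\varphi_p$.

They posed two problems: to maximize the quality within a budget, and to reach a given quality at minimum cost. Their main theorem states that $\varphi_p$ is nondecreasing and submodular for $p\in[0,1]$, which gives the factor $1-1/e$ for the first problem. For the second they gave no approximation guarantee.

### 1.2 The cost of full quality

A provider may prefer to spend somewhat more rather than to lose information. We therefore ask by how much the budget must be increased before an efficient algorithm can match the optimal design.

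For general submodular functions no constant factor is enough. This is already the case for $p=0$, where the second problem contains Set Cover [8]. We prove that for every fixed rational $p\in(0,1)$ a constant factor is enough for a randomized algorithm, up to an exponentially small tolerance on the quality. The threshold is the solution $t_p$ of

$$e^{-t}\sum_{k\ge1}k^p\,\frac{t^k}{k!}=1 .$$

Every larger factor is attainable, and every smaller one is NP-hard. Table 1 gives $t_p$ for several exponents used in [4].

| $p$ | 0.5 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|
| $t_p$ | 1.41 | 2.00 | 2.49 | 3.01 |

*Table 1: The threshold $t_p$, rounded to two decimals.*

Section 2 states the problems. Section 3 contains the hardness result, the main theorem and its corollaries. The algorithm is constructed in Section 4, and one technical lemma is proved in the appendix.

### 1.3 Related Work

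Sagnol [12] extended the submodularity theorem of [4] to a class of spectral functions. He also analyzed the rounding of the continuous relaxation of the budgeted problem.

Wolsey [14] analyzed the greedy algorithm for minimum-cost submodular cover. Its ratio grows logarithmically with the range of the values of the function. Feldman and Kuhnle [9] give a systematic account of the trade-off between budget and value; for general nondecreasing submodular functions, the curve $1-e^{-t}$ cannot be improved. Bajpai, Chekuri and Kulkarni [1] approach this curve, for integer $t$, with any fixed number of covering constraints. Like them, we enumerate the expensive elements and round the others independently.

Dudycz, Manurangsi, Marcinkowski and Sornat [7], and Barman, Fawzi and Fermé [2], found that Poisson expectations govern concave coverage problems. In our terms, they obtain the tight factor $\mathbb E N_1^p$ for maximization with unit costs, when $M_0=0$ and the $M_i$ are diagonal $0/1$ matrices. Our hardness proof adapts their reduction, which goes back to Feige [8].

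Three further ideas are borrowed. Fixing the large coordinates of a fractional solution, and then either rounding it or cutting it off, comes from the knapsack-cover method of Carr, Fleischer, Leung and Phillips [6]. Following a random solution along a Poisson process comes from Calinescu, Chekuri, Pál and Vondrák [5]. Solving a geodesically convex problem through ordinary convex subproblems is the approach of Weber and Sra [13].

To our knowledge, no constant factor was known for the minimum-cost problem with $0<p<1$. Our new ingredient is a family of valid inequalities obtained from nondecreasing chains of matrices. These inequalities give the exact Poisson constant even when the matrices do not commute.

## 2. EXPERIMENTAL DESIGN BACKGROUND AND PROBLEM STATEMENT

Let $\mathbb S_m^+$ be the cone of positive semidefinite $m\times m$ matrices, with the Loewner ordering $\preceq$. In the model of [4] there are $m$ OD pairs and $s$ interfaces. The link counts contribute an information matrix $M_0=A^TA$, and interface $i$ contributes $M_i=A^{(i)T}A^{(i)}$.

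We let $M_0,\dots,M_s$ be arbitrary rational matrices in $\mathbb S_m^+$, and we let the costs $c_i\ge0$ be rational. A *design* is a set $S\subseteq[s]=\{1,\dots,s\}$, so no interface may be used twice. We write

$$M(S)=\sum_{i\in S}M_i,\qquad c(S)=\sum_{i\in S}c_i,\qquad \varphi_p(S)=\operatorname{trace}\big(M_0+M(S)\big)^p .$$

Throughout, $p\in(0,1)$ is a fixed rational number. Kiefer's matrix mean $\Phi_p=(\varphi_p/m)^{1/p}$ is an increasing function of $\varphi_p$. Problems (11) and (15) of [4] can thus be written as

$$\max\{\varphi_p(S):\ c(S)\le B\}, \tag{1}$$

$$\min\{c(S):\ \varphi_p(S)\ge\gamma\}. \tag{2}$$

Since routing varies in time, we also allow $r$ *scenarios*. They share the interfaces and the costs, but each has its own matrices and its own threshold $\gamma$. A design is *feasible* if it has cost at most $B$ and reaches the threshold of every scenario.

The values of $\varphi_p$ are irrational in general, so the input includes a tolerance $\tau\in(0,1)$. *Polynomial time* means polynomial in the size of the data and in $\log(1/\tau)$. Real numbers are computed with polynomially many bits. All our comparisons tolerate exponentially small errors, and we do not track round-off further.

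**Definition** A *$(t,\alpha)$-solution* is a design $S$ with $c(S)\le tB$ which satisfies, in every scenario,

$$\varphi_p(S)\ \ge\ (1-\alpha)\,\varphi_p(\emptyset)+\alpha\gamma-\tau .$$

Thus $\alpha$ is the fraction obtained of the required gain over the link counts, and $\alpha=1$ means full quality. Let $N_t$ be a Poisson variable of mean $t$, and put

$$a_p(t)=\mathbb E\,N_t^p .$$

**PROPOSITION 2.1.** *The function $a_p$ is increasing and concave, and $a_p(t)>1-e^{-t}$ for $t>0$. The equation $a_p(t)=1$ has a unique solution $t_p$, and $t_p>1$.*

PROOF. The derivative $a_p'(t)=\mathbb E[(N_t+1)^p-N_t^p]$ is positive and nonincreasing in $t$. We have $a_p(t)>\mathbb P(N_t\ge1)=1-e^{-t}$. Finally $a_p$ is unbounded, and $a_p(1)<1$ by Jensen's inequality. $\square$

## 3. HARDNESS AND APPROXIMABILITY RESULTS

We begin with two examples which show the difficulties of Problem (2). We then prove that $(t,\alpha)$-solutions are hard to find when $\alpha>a_p(t)$, and state that they can be found when $t>1$ and $\alpha<a_p(t)$.

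### 3.1 Limits of the natural approaches

**Example** Take $m=s$, $M_0=0$, $M_i=e_ie_i^T$, unit costs and an integer $\gamma\in[s]$. The minimum cost is $\gamma$. In the continuous relaxation, the weights $w_i=(\gamma/s)^{1/p}$ reach the threshold at cost $\gamma(\gamma/s)^{1/p-1}$. The integrality gap is therefore unbounded.

**Example** Take any instance of (2). Add one OD pair, and one free interface which observes only this pair, with information $W$. Raise $\gamma$ by $W^p$. The minimum cost does not change. Yet for any fixed $\alpha<1$ and large $W$, the new interface alone provides a fraction $\alpha$ of the required gain.

A guarantee with $\alpha<1$ thus says nothing by itself about Problem (2). Errors must be measured against the quality which is still missing, and this may be exponentially smaller than $\gamma$. Nor can one simply multiply a fractional design by $t$, since its weights may then exceed $1$.

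### 3.2 Hardness above the Poisson curve

**THEOREM 3.1.** *Let $t\ge1$ and $\alpha>a_p(t)$. For one scenario with $M_0=0$, diagonal $0/1$ matrices and unit costs, it is NP-hard to distinguish between the following cases:*

*(i) some design of cost $B$ has $\varphi_p(S)=m$;*

*(ii) every design of cost at most $tB$ has $\varphi_p(S)<\alpha m$.*

PROOF. We use the following result [2, Proposition 3.2]. Fix $h\ge2$, $\delta>0$ and a sufficiently large finite set $\Omega$. An instance consists of a regular $h$-uniform hypergraph $(V,\mathcal E)$, a set of labels $\Sigma$, and projections $\pi_{e,v}:\Sigma\to\Omega$ for $v\in e\in\mathcal E$. It is NP-hard to distinguish between:

- YES: under some labeling of $V$, the $h$ projected labels coincide on every edge;
- NO: under every labeling, at most a fraction $\delta$ of the edges have two equal projected labels.

The coordinates of our instance are the pairs $(e,z)$ with $e=(v_1,\dots,v_h)\in\mathcal E$ and $z\in[h]^\Omega$. The interfaces are the pairs $(v,l)\in V\times\Sigma$. The matrix of $(v,l)$ has diagonal entry $1$ at $(e,z)$ if, for some $j$, we have $v=v_j$ and $z_{\pi_{e,v}(l)}=j$. We set $B=|V|$. In the YES case, the labeling gives a design with $M(S)=I$, so (i) holds.

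Consider the NO case, and let $|S|\le t|V|$. Let $d_e$ be the number of pairs $(v,l)\in S$ with $v\in e$. By regularity, the average of $d_e$ is at most $th$. Let $C$ be the diagonal entry of $M(S)$ at a uniformly random coordinate $(e,z)$. Then $\varphi_p(S)/m=\mathbb E C^p$ and $\mathbb EC\le t$.

Call $e$ *bad* if two elements of $S$, located at different vertices of $e$, have the same projection. Give each vertex a uniformly random label among those selected by $S$, or an arbitrary label if there is none. A bad edge with $d_e\le D$ then has two equal projected labels with probability at least $D^{-2}$. Hence the fraction of bad edges is at most $\delta D^2+th/D$. By Hölder's inequality, they contribute at most $t^p(\delta D^2+th/D)^{1-p}$ to $\mathbb EC^p$.

Given an edge $e$ which is not bad, we have $C=\sum_{\omega\in\Omega}k_\omega\xi_\omega$. Here the $k_\omega$ are nonnegative integers with sum $d_e$, and the $\xi_\omega$ are independent Bernoulli variables of mean $1/h$. By Jensen's inequality, replacing $k_\omega\xi_\omega$ by a sum of $k_\omega$ independent copies of $\xi_\omega$ does not decrease the expectation of $C^p$. Each copy is stochastically dominated by a Poisson variable of mean $1/(h-1)$. So $\mathbb E[C^p\mid e]\le a_p(d_e/(h-1))$, and Proposition 2.1 gives

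$$\frac{\varphi_p(S)}m\le a_p\Big(\frac{th}{h-1}\Big)+t^p\Big(\delta D^2+\frac{th}D\Big)^{1-p}.$$

This is less than $\alpha$ if we choose $h$ large, then $D$ large, then $\delta$ small. $\square$

Suppose that $a_p(t)<\alpha\le1$, and apply the theorem with a number strictly between $a_p(t)$ and $\alpha$. It follows that $(t,\alpha)$-solutions cannot be found in polynomial time unless $P=NP$, nor in randomized polynomial time unless $RP=NP$.

### 3.3 Polynomial time approximability below the Poisson curve

The following theorem is our main result. Its proof occupies Section 4.

**THEOREM 3.2.** (TRADE-OFF BETWEEN COST AND QUALITY) *Fix the number $r$ of scenarios and rational numbers $p\in(0,1)$, $t>1$ and $\alpha\in(0,1]$ with $\alpha<a_p(t)$. There is a randomized polynomial-time algorithm which either returns a $(t,\alpha)$-solution or reports failure. If a feasible design exists, it returns a solution with probability at least $1/2$.*

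The probability of failure can be made exponentially small by repetition. The value $\alpha=1$ is allowed as soon as $t>t_p$.

**COROLLARY 3.3.** (MINIMUM-COST DEPLOYMENT) *Fix $r$, a rational $p\in(0,1)$ and $t>t_p$. Given a feasible instance of Problem (2) with $r$ scenarios, one can find in randomized polynomial time a design which costs at most $t$ times the minimum and satisfies $\varphi_p(S)\ge\gamma-\tau$ in every scenario. For $1\le t<t_p$ this task is NP-hard, even with one scenario.*

PROOF. We may assume that $t$ is rational. Choose a rational $t_1\in(t_p,t)$, and let $c_{\min}$ be the smallest positive cost. Apply Theorem 3.2 with parameters $(t_1,1)$ to the budget $0$ and to the budgets $c_{\min}(t/t_1)^j$, $j\ge0$, up to the first one which exceeds $c([s])$. Return the cheapest solution found. One of these budgets lies between the minimum cost and $t/t_1$ times that cost, which proves the first claim. The second follows from Theorem 3.1, since $a_p(t)<1$. $\square$

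**COROLLARY 3.4.** (BUDGETED DEPLOYMENT) *Fix $p,t,\alpha$ as in Theorem 3.2, and let $\mathrm{OPT}$ be the value of Problem (1). One can find in randomized polynomial time a design of cost at most $tB$ with*

$$\varphi_p(S)-\varphi_p(\emptyset)\ \ge\ \alpha\big(\mathrm{OPT}-\varphi_p(\emptyset)\big)-\tau .$$

*In particular, for $t>t_p$ one obtains $\varphi_p(S)\ge \mathrm{OPT}-\tau$.*

PROOF. Bisect on $\gamma$, starting from $0$ and a number larger than $\varphi_p([s])$, and use the tolerance $\tau/2$. With high probability, failure is reported only for values $\gamma>\mathrm{OPT}$. We therefore obtain a solution for some $\gamma\ge\mathrm{OPT}-\tau/2$. $\square$

**Remark** With unit costs and integer $B$, the extra budget can be given back. By submodularity, deleting the element of $S$ with the smallest marginal value keeps a fraction $1-1/|S|$ of the gain. Repeating this until $|S|\le B$ keeps a fraction $1/t$. Letting $t$ approach $1$, we see that Corollary 3.4 also improves the factor $1-1/e$ of [4] in this case, since $a_p(1)>1-1/e$.

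## 4. RESOLUTION OF THE PROBLEM

The algorithm maintains a fractional design, and treats the interfaces of large weight as already activated. Sections 4.1 to 4.3 deal with the residual problem in one scenario. Section 4.4 assembles the algorithm.

A residual problem consists of a matrix $P\in\mathbb S_m^+$, a set $U\subseteq[s]$ of available interfaces, a deficit $\Delta>0$ and a vector $x\in[0,1]^U$. For $X\in\mathbb S_m^+$, put

$$g(X)=\frac{\operatorname{trace}(P+X)^p-\operatorname{trace}P^p}{\Delta}.$$

Call $O\subseteq U$ a *cover* if $g(M(O))\ge1$. We assume that

$$U\text{ is a cover},\qquad g(M_i)\le1\quad\text{for all }i\in U. \tag{3}$$

For $u\ge0$, let $Z_u=\sum_{i\in U}n_iM_i$, where the $n_i$ are independent Poisson variables of means $ux_i$.

**PROPOSITION 4.1.** (SEPARATION) *Fix positive rationals $t_0$ and $\bar\alpha<a_p(t_0)$. There are a constant $\eta>0$ and a randomized procedure which, under (3) and with probability at least $1-\varepsilon$, has one of the following outcomes:*

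*(a) it accepts $x$, and $\mathbb E\,g(Z_{t_0})\ge\bar\alpha$;*

*(b) it returns $b\in[0,2]^U$ such that $\sum_{i\in O}b_i\ge b\cdot x+\eta$ for every cover $O$.*

*Its running time is polynomial in the size of the data, in $|\log\Delta|$ and in $\log(1/\varepsilon)$.*

If a cover $O$ were known, we could follow the quantities $\mathbb E\,g(Z_u+kM(O))$ as $u$ increases. As it is not, we replace $kM(O)$ by the least favourable object of comparable value. Over single matrices this is a concave minimization problem. We make it tractable by allowing the matrix to depend on a scale parameter $\lambda$.

### 4.1 An inequality for nondecreasing families of matrices

For $T\succ0$ and $X\succeq0$, let

$$L(T;X)=\log\det(T+X)-\log\det T=\int_0^1\operatorname{trace}\big((T+uX)^{-1}X\big)\,du .$$

This function is nonnegative, nondecreasing and concave in $X$, and nonincreasing in $T$. For $\kappa\ge1$ it satisfies $L(\kappa T;\kappa X)=L(T;X)$ and $L(T;\kappa X)\le\kappa L(T;X)$. Set

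$$P_\lambda=P+\lambda I,\qquad d\mu(\lambda)=\frac{p\sin(\pi p)}{\pi\Delta}\,\lambda^{p-1}d\lambda .$$

The classical identity $\int_0^\infty\log(1+z/\lambda)\,d\mu(\lambda)=z^p/\Delta$ gives

$$g(X)=\int_0^\infty L(P_\lambda;X)\,d\mu(\lambda).$$

In particular $g$ is concave. We extend it to bounded maps $Y:(0,\infty)\to\mathbb S_m^+$ which are nondecreasing for the Loewner ordering:

$$G(Y)=\int_0^\infty L\big(P_\lambda;Y(\lambda)\big)\,d\mu(\lambda).$$

**LEMMA 4.2.** *Let $Y$ be such a map, let $X\in\mathbb S_m^+$, $\sigma\ge0$, and let $k\ge0$ be an integer. If $G(Y)\ge\sigma k^p$ and $g(X)\ge\sigma$, then $G(Y+X)\ge\sigma(k+1)^p$.*

PROOF. For $\kappa\ge1$ we have $P_\lambda/\kappa\preceq P_{\lambda/\kappa}$ and $Y(\lambda)\succeq Y(\lambda/\kappa)$. Hence

$$L\big(P_\lambda;\kappa Y(\lambda)\big)=L\big(P_\lambda/\kappa;Y(\lambda)\big)\ge L\big(P_{\lambda/\kappa};Y(\lambda/\kappa)\big).$$

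Integrating gives $G(\kappa Y)\ge\kappa^pG(Y)$. The same holds for the constant map $X$.

For $k=0$ the lemma follows from monotonicity. For $k\ge1$, concavity yields

$$G(Y+X)\ge\frac k{k+1}\,G\Big(\frac{k+1}kY\Big)+\frac1{k+1}\,g\big((k+1)X\big)\ge\sigma(k+1)^p.\qquad\square$$

### 4.2 Discretization of the scales

We first choose constants $n,K,q,\eta$, depending only on $p$, $t_0$ and $\bar\alpha$. For an integer $n\ge t_0$, put $\delta=t_0/n\le1$. Let $\nu$ be a sum of $n$ independent geometric variables on $\{0,1,\dots\}$, each of mean $\delta$. As $n\to\infty$, $\nu$ converges in law to $N_{t_0}$. We can therefore fix integers $n$ and $K$ such that $\mathbb E\min(\nu,K)^p>\bar\alpha$. Put

$$\theta_k=q^{-2k}k^p .$$

Choose a rational $q\in(1,2]$ close enough to $1$, and then a rational $\eta\in(0,1]$ small enough, so that

$$\mathbb E\,\theta_{\min(\nu,K)}-8(n+K)\eta\ \ge\ q\bar\alpha,\qquad K\eta\le q^{-2K}(q-1). \tag{4}$$

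Let $\Lambda=1+2\operatorname{trace}M(U)$. Take a geometric grid $\lambda_j=\lambda_1q^{j-1}$, $1\le j\le J+1$, such that

$$m\int_{(0,\lambda_1)\cup[\lambda_{J+1},\infty)}\log(1+\Lambda/\lambda)\,d\mu(\lambda)\le\eta. \tag{5}$$

Since $\log(1+z)\le\min(z,\frac2pz^{p/2})$, this is possible with $J$ and all $|\log\lambda_j|$ in $O(1+\log(m\Lambda)+|\log\Delta|)$. Let $\mu_j=\mu([\lambda_j,\lambda_{j+1}))$.

A *chain* is a tuple $Y=(Y_1,\dots,Y_J)$ with $0\preceq Y_1\preceq\dots\preceq Y_J$. We identify a matrix with a constant chain. Define

$$H(Y)=\sum_{j=1}^J\mu_j\,L(P_{\lambda_j};Y_j).$$

For $X\succeq0$, the increment $H(Y+X)-H(Y)=\sum_j\mu_jL(P_{\lambda_j}+Y_j;X)$ is nonnegative and nonincreasing in $Y$. Consequently, for matrices $X_i\succeq0$,

$$H\Big(Y+\sum_iX_i\Big)-H(Y)\le\sum_i\big[H(Y+X_i)-H(Y)\big]\le\sum_iH(X_i). \tag{6}$$

Let $\bar Y$ be the step function equal to $Y_j$ on $[\lambda_j,\lambda_{j+1})$, to $Y_1$ below $\lambda_1$, and to $Y_J$ from $\lambda_{J+1}$ on. For $\lambda\in[\lambda_j,\lambda_{j+1})$ we have $P_{\lambda_j}\preceq P_\lambda\preceq qP_{\lambda_j}$, and so

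$$L(P_\lambda;X)\le L(P_{\lambda_j};X)\le qL(P_\lambda;X).$$

Together with (5), this gives, for $k\ge1$,

$$H(Y)\le q\,G(\bar Y),\qquad G(\bar Y)\le H(Y)+k\eta\quad\text{if }Y_J\preceq k\Lambda I. \tag{7}$$

In particular $H(M_i)\le2$ for $i\in U$, by (3). For $0\le k\le K$, let

$$\mathcal Y_k=\{\text{chains }Y:\ Y_J\preceq k\Lambda I,\ \ H(Y)\ge\theta_k\}.$$

Note that $\mathcal Y_0=\{0\}$.

**LEMMA 4.3.** *If $k<K$, $Y\in\mathcal Y_k$ and $O$ is a cover, then $Y+M(O)\in\mathcal Y_{k+1}$. In particular, $kM(U)\in\mathcal Y_k$ for all $k\le K$.*

PROOF. The tuple $Y+M(O)$ is a chain bounded by $(k+1)\Lambda I$. By (7), $G(\bar Y)\ge q^{-2k-1}k^p$. Apply Lemma 4.2 with $\sigma=q^{-2k-1}$, and then (7) and (4):

$$H\big(Y+M(O)\big)\ge q^{-2k-1}(k+1)^p-(k+1)\eta\ge\theta_{k+1}.$$

The last claim follows by induction, since $U$ is a cover. $\square$

The next lemma is the reason for working with chains. It is proved in the appendix.

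**LEMMA 4.4.** *Let $Z^1,\dots,Z^Q\in\mathbb S_m^+$, let $\hat F(Y)=\frac1Q\sum_{a=1}^QH(Y+Z^a)$, and let $0\le k\le K$. One can compute $Y\in\mathcal Y_k$ with $\hat F(Y)\le\min_{\mathcal Y_k}\hat F+\eta$. The running time is polynomial in the size of the data, in $|\log\Delta|$, and in the number $F^*=\max(1,\hat F(kM(U)))$.*

### 4.3 The separation procedure

PROOF OF PROPOSITION 4.1.

*Sampling.* For $0\le\ell\le n$, let $F_\ell(Y)=\mathbb E\,H(Y+Z_{\ell\delta})$. Let $\hat F_\ell$ be the corresponding average over $Q$ independent samples of $Z_{\ell\delta}$. We claim that for some polynomial $Q$, with probability at least $1-\varepsilon$,

$$|\hat F_\ell(Y)-F_\ell(Y)|\le\eta/s\quad\text{for all $\ell$ and all chains with }Y_J\preceq(K+1)\Lambda I. \tag{8}$$

By (6), the variable $H(Y+Z_{\ell\delta})-H(Y)$ lies between $0$ and twice a Poisson variable of mean at most $t_0s$. For a fixed $Y$, Bernstein's inequality [3] therefore bounds the probability of an error above $\eta/(2s)$ by $2\exp(-Q/\mathrm{poly}(s))$.

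Both functions in (8) are Lipschitz for the norm $\max_j\|Y_j\|$, with constant $m\sum_j\mu_j/\lambda_j$. This constant and the diameter of the domain are at most exponential, and the dimension is at most $Jm^2$. A union bound over a net of exponential size proves the claim.

We assume (8) from now on. Then (6) gives $\hat F_\ell(kM(U))\le2(K+t_0)s+1$, so Lemma 4.4 runs in polynomial time.

*The test.* For $0\le k\le K$ and $0\le\ell\le n$, compute an $\eta$-minimizer $Y^{k,\ell}$ of $\hat F_\ell$ on $\mathcal Y_k$. Put

$$v_{k,\ell}=\hat F_\ell(Y^{k,\ell}),\qquad b_i^{k,\ell}=\hat F_\ell(Y^{k,\ell}+M_i)-v_{k,\ell}\ \in[0,2].$$

For all $k<K$ and $\ell\ge1$, check whether

$$b^{k,\ell}\cdot x\ \ge\ v_{k+1,\ell}-v_{k,\ell}-2\eta. \tag{9}$$

If one of these inequalities fails, return the corresponding vector $b^{k,\ell}$. Otherwise, accept $x$.

*A returned vector satisfies (b).* Let $O$ be a cover. By (6) and Lemma 4.3,

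$$\sum_{i\in O}b_i^{k,\ell}\ \ge\ \hat F_\ell\big(Y^{k,\ell}+M(O)\big)-v_{k,\ell}\ \ge\ v_{k+1,\ell}-\eta-v_{k,\ell}.$$

If (9) fails, the right-hand side exceeds $b^{k,\ell}\cdot x+\eta$.

*An accepted vector satisfies (a).* Fix $k<K$ and $\ell\ge1$, and write $Y=Y^{k,\ell}$. Differentiating the Poisson probabilities gives

$$\frac d{du}\,\mathbb E\,H(Y+Z_u)=\sum_{i\in U}x_i\,\mathbb E\big[H(Y+Z_u+M_i)-H(Y+Z_u)\big].$$

The matrices $Z_u$ can be coupled so as to increase with $u$. Hence this derivative is nonincreasing. At $u=\ell\delta$ it is at least $b^{k,\ell}\cdot x-2\eta$, by (8). Using (9), we get

$$F_\ell(Y)-F_{\ell-1}(Y)\ge\delta\,(v_{k+1,\ell}-v_{k,\ell}-4\eta).$$

Moreover $F_\ell(Y)\le v_{k,\ell}+\eta$. Since $Y\in\mathcal Y_k$, we also have $F_{\ell-1}(Y)\ge\hat F_{\ell-1}(Y)-\eta\ge v_{k,\ell-1}-2\eta$. As $\delta\le1$, these three inequalities give

$$v_{k,\ell}\ \ge\ \frac1{1+\delta}\,v_{k,\ell-1}+\frac\delta{1+\delta}\,v_{k+1,\ell}-7\eta. \tag{10}$$

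Consider a random walk started at $(0,n)$. From $(k,\ell)$ it moves to $(k,\ell-1)$ with probability $1/(1+\delta)$, and to $(k+1,\ell)$ otherwise. It stops when $\ell=0$ or $k=K$.

The walk makes at most $n+K$ steps, and its final value of $k$ has the law of $\min(\nu,K)$. At every point, $v_{k,\ell}\ge H(Y^{k,\ell})\ge\theta_k$. Iterating (10) therefore yields

$$v_{0,n}\ge\mathbb E\,\theta_{\min(\nu,K)}-7(n+K)\eta .$$

Finally $Y^{0,n}=0$, so (7) and (8) give $v_{0,n}\le q\,\mathbb E\,g(Z_{t_0})+\eta$. By (4), $\mathbb E\,g(Z_{t_0})\ge\bar\alpha$. $\square$

### 4.4 The rounding scheme

PROOF OF THEOREM 3.2. Choose rationals $t_0\in(1,t)$ and $\zeta\in(0,1]$ such that $\bar\alpha=\alpha+\zeta<a_p(t_0)$. Let $\eta$ be given by Proposition 4.1, and put

$$\rho=(\zeta^2/3)^r,\qquad \epsilon_0=\frac{t-t_0}2,\qquad \beta=\min\Big(\frac{\epsilon_0}r,\ \frac{\rho\,\epsilon_0^2}{2t_0}\Big).$$

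Call an interface *cheap* if $c_i\le\beta B$, and *expensive* otherwise.

*Enumeration.* Let $O$ be a feasible design. It contains at most $1/\beta$ expensive interfaces, and we try every possibility for this subset. Each trial is stopped at a polynomial time bound, and each design is checked before it is returned. It thus suffices to analyze the correct trial.

Let $\mathcal P$ be the set of $x\in[0,1]^s$ with $c\cdot x\le B$ which agree with the indicator vector $\mathbf 1_O$ on the expensive interfaces. This polytope is known to the algorithm, and it contains $\mathbf 1_O$.

*Finding a fractional design.* Start from any $x\in\mathcal P$. Put

$$R=\{i:\ t_0x_i\ge1\},\qquad U=\{i\notin R:\ i\text{ is cheap}\}.$$

The expensive interfaces of $O$ lie in $R$, so $O\setminus R=O\cap U$.

Call a scenario *easy* if $\varphi_p(R\cup D)\ge\gamma-\tau/2$ for some $D\subseteq U$ with $|D|\le1$, and record one such $D$. For any other scenario, take

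$$P=M_0+M(R),\qquad \Delta=\gamma-\varphi_p(R)>\tau/2 .$$

Then $g(M_i)\le1$ for all $i\in U$. Moreover $O\cap U$ is a cover, because $\varphi_p(R\cup O)\ge\gamma$. So (3) holds, and we apply Proposition 4.1 to the restriction of $x$ to $U$.

Suppose that some scenario returns a vector $b$, which we extend by zeros. Then $b\cdot(\mathbf 1_O-x)\ge\eta$ and $\|b\|_2^2\le4s$. Replace $x$ by the Euclidean projection of $x+\frac\eta{4s}b$ on $\mathcal P$, and start again with the new sets $R$ and $U$.

Each such update decreases $\|x-\mathbf 1_O\|_2^2$ by at least $\eta^2/(4s)$. After at most $4s^2/\eta^2$ updates, every scenario therefore either is easy or accepts $x$. We take $\varepsilon$ inverse polynomial, small enough that all calls to Proposition 4.1 are correct with probability at least $3/4$.

*Rounding.* Draw $S'\subseteq U$ by including each $i$ independently with probability $t_0x_i<1$. Let $S$ be the union of $R$, of $S'$, and of the sets $D$ of the easy scenarios.

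*Quality.* In an easy scenario,

$$\varphi_p(S)\ge\max\big(\varphi_p(\emptyset),\gamma-\tau/2\big)\ge(1-\alpha)\varphi_p(\emptyset)+\alpha\gamma-\tau/2 .$$

In any other scenario, let $W=g(M(S'))$. A concave function $f$ on the nonnegative integers satisfies $f(k)\le f(0)+k(f(1)-f(0))$. Its expectation therefore does not decrease when a Poisson variable is replaced by a Bernoulli variable of the same mean. Applying this to each coordinate in turn gives

$$\mathbb EW\ge\mathbb E\,g(Z_{t_0})\ge\alpha+\zeta .$$

Let $W_i=g(M(S'\setminus\{i\}))$. Submodularity [4] and (3) give $0\le W-W_i\le1$ and $\sum_i(W-W_i)\le W$. As usual for such self-bounding functions, the Efron–Stein inequality [3] yields

$$\operatorname{Var}W\le\sum_i\mathbb E(W-W_i)^2\le\mathbb EW .$$

Put $d=\mathbb EW-\alpha\ge\zeta$, so that $\operatorname{Var}W\le1+d$. By Cantelli's inequality,

$$\mathbb P(W\ge\alpha)\ge\frac{d^2}{1+d+d^2}\ge\frac{\zeta^2}3 .$$

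When $W\ge\alpha$, we have

$$\varphi_p(S)\ge\varphi_p(R)+\alpha\Delta\ge(1-\alpha)\varphi_p(\emptyset)+\alpha\gamma .$$

The events $\{W\ge\alpha\}$ of the various scenarios are increasing in $S'$. By Harris's inequality [3], increasing events are positively correlated under a product measure. So they all occur with probability at least $\rho$.

*Cost.* By the definition of $R$, we have $c(R)+\mathbb E\,c(S')\le t_0\,c\cdot x\le t_0B$. The interfaces of $U$ are cheap, so $\operatorname{Var}c(S')\le\beta t_0B^2$. By Chebyshev's inequality, $c(S')$ exceeds its mean by more than $\epsilon_0B$ with probability at most $\rho/2$. The sets $D$ cost at most $r\beta B\le\epsilon_0B$ in total.

With probability at least $\rho/2$, then, $c(S)\le tB$ and $S$ is a $(t,\alpha)$-solution. It has a margin of $\tau/2$, which allows this to be checked numerically. A constant number of independent roundings raises the overall probability of success to $1/2$. $\square$

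## 5. CONCLUSIONS AND PERSPECTIVES

For fixed rational $p\in(0,1)$ and a fixed budget factor $t>1$, the trade-off between cost and quality in randomized polynomial time is $\min(1,\mathbb EN_t^p)$, unless $RP=NP$. Submodularity alone gives only $1-e^{-t}$. In particular, up to a numerical tolerance, the minimum-cost deployment problem has the constant threshold $t_p$, whatever the size of the network and for any fixed number of routing scenarios.

These results concern worst-case complexity. The enumeration makes the degree of the running time large, and we have not implemented the algorithm. We leave open the boundary case $\alpha=a_p(t)$ and the existence of a deterministic algorithm with the same guarantee.

## APPENDIX

### Proof of Lemma 4.4

The case $k=0$ is trivial, so let $k\ge1$. We minimize the concave function $\hat F$ over the compact convex set $\mathcal Y_k$ by repeated linearization. To show that this approaches a global minimum, we use the weighted geometric mean of positive definite matrices,

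$$T\#_uT'=T^{1/2}\big(T^{-1/2}T'T^{-1/2}\big)^uT^{1/2},\qquad u\in[0,1].$$

It is nondecreasing in each argument, satisfies $T\#_uT=T$, and is superadditive [11]:

$$(T+C)\#_u(T'+C')\succeq T\#_uT'+C\#_uC' .$$

Let $Y^*$ minimize $\hat F$ on $\mathcal Y_k$. Let $Y\in\mathcal Y_k$ satisfy

$$\hat F(Y^*)+\eta\le\hat F(Y)\le F^*. \tag{11}$$

Put $T_j=P_{\lambda_j}+Y_j$, $T_j^*=P_{\lambda_j}+Y_j^*$ and $\Xi_j=\log(T_j^{-1/2}T_j^*T_j^{-1/2})$. Define a path from $Y$ to $Y^*$ by

$$P_{\lambda_j}+Y_j(u)=T_j\#_uT_j^*=T_j^{1/2}e^{u\Xi_j}T_j^{1/2}.$$

*The path stays in $\mathcal Y_k$.* Monotonicity of the mean gives $0\preceq Y_j(u)\preceq k\Lambda I$. With $d_j=\lambda_{j+1}-\lambda_j$, we have $T_{j+1}\succeq T_j+d_jI$ and $T_{j+1}^*\succeq T_j^*+d_jI$. Monotonicity and superadditivity give

$$T_{j+1}\#_uT_{j+1}^*\succeq T_j\#_uT_j^*+d_jI,$$

that is, $Y_{j+1}(u)\succeq Y_j(u)$. Finally, $\log\det(T_j\#_uT_j^*)$ is affine in $u$. Hence $H(Y(u))=(1-u)H(Y)+uH(Y^*)\ge\theta_k$.

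*The objective is convex along the path.* Let $Z\succeq0$, and expand $\det(e^{u\Xi_j}+T_j^{-1/2}ZT_j^{-1/2})$ in an eigenbasis of $\Xi_j$. We obtain a sum of exponential functions of $u$. Their coefficients are principal minors of a positive semidefinite matrix, hence nonnegative. The logarithm of such a sum is convex.

So $u\mapsto\hat F(Y(u))$ is convex, and by (11) its derivative at $0$ is at most $-\eta$. Explicitly,

$$\sum_j\mu_j\operatorname{trace}(C_j\Xi_j)\le-\eta,\qquad C_j=\frac1Q\sum_aT_j^{1/2}(T_j+Z^a)^{-1}T_j^{1/2}, \tag{12}$$

where $0\preceq C_j\preceq I$.

*A bound on the second-order term.* Let $D=1+\log(1+K\Lambda/\lambda_1)$. Both $T_j$ and $T_j^*$ lie between $P_{\lambda_j}$ and $e^DP_{\lambda_j}$, so $\|\Xi_j\|\le D$.

The eigenvalues of $P_{\lambda_j}^{-1}T_j$ are at least $1$, and their product is $\exp L(P_{\lambda_j};Y_j)$. Hence $P_{\lambda_j}\preceq T_j\preceq e^{L(P_{\lambda_j};Y_j)}P_{\lambda_j}$, and likewise for $T_j^*$. This gives a second bound,

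$$\|\Xi_j\|\le L(P_{\lambda_j};Y_j)+L(P_{\lambda_j};Y_j^*).$$

Multiplying the two bounds and using $H\le\hat F$, we obtain

$$\sum_j\mu_j\operatorname{trace}\Xi_j^2\le mD\,\big(H(Y)+H(Y^*)\big)\le2mDF^*. \tag{13}$$

This estimate is polynomial even though the weights $\mu_j$ may be exponentially large.

*Progress of one step.* The linearization of $\hat F$ at $Y$ is

$$\psi(Y')=\frac1Q\sum_a\sum_j\mu_j\operatorname{trace}\big((T_j+Z^a)^{-1}(Y_j'-Y_j)\big).$$

Take $u=\eta/(4mDF^*)$, so that $u\le1$ and $u\|\Xi_j\|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, inequalities (12) and (13) give

$$\psi(Y(u))=\sum_j\mu_j\operatorname{trace}\big(C_j(e^{u\Xi_j}-I)\big)\le-u\eta+2u^2mDF^*=-2\chi,$$

where $\chi=\eta^2/(16mDF^*)$. Thus (11) implies $\min_{\mathcal Y_k}\psi\le-2\chi$.

*The algorithm.* Start from $Y=kM(U)$. At each step, compute $Y'\in\mathcal Y_k$ which minimizes $\psi$ within $\chi/2$.

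- If $\psi(Y')>-\chi$, then (11) does not hold. Since $\hat F(Y)\le F^*$, the chain $Y$ is an $\eta$-minimizer, and we stop.
- Otherwise, concavity gives $\hat F(Y')\le\hat F(Y)-\chi$, and we replace $Y$ by $Y'$.

Since $\hat F\ge0$, there are at most $F^*/\chi$ replacements.

Each step minimizes a linear function over $\mathcal Y_k$. This set is bounded, and it is defined by linear matrix inequalities and one concave log-determinant constraint. It contains every chain with $\frac{k\Lambda}2I\preceq Y_1$ and $Y_J\preceq k\Lambda I$, because such a chain dominates $kM(U)$. In particular, it contains the ball of radius $\Lambda/(4(J+1))$ around the chain $Y_j=\frac{k\Lambda}2(1+\frac j{J+1})I$. The ellipsoid method [10] therefore solves each step in polynomial time, and a small move towards the centre of this ball makes its output exactly feasible. $\square$
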